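# Clipping the Preconditioner's Derivative: Optimal Variance Reduction for Gaussian Process Hyperparameter Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative methods for Gaussian process hyperparameter optimization reuse their preconditioner to reduce the variance of the stochastic log-determinant. Its derivative is then used as a control variate for the gradient. We ask whether variance reduction survives this differentiation, and prove that it need not. For Matérn kernels on $n$ well-spread points and a pivoted Cholesky preconditioner of fixed rank, the control variate raises the variance from $O(n)$ to $\Omega(n^2)$. The remedy is to clip the eigenvalues of the whitened derivative of the preconditioner. The resulting estimator is unbiased and needs no solves beyond the forward pass. For Matérn kernels, its variance is at most a constant times that of the forward pass, whatever the data, pivots, rank and noise level. A lower bound for adaptive matrix-vector algorithms shows that clipping, combined with deflation, is minimax optimal up to absolute constants for each individual kernel matrix and pivot set.

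## 1 Introduction

Gaussian processes (GPs) are usually fitted by maximizing the log-marginal likelihood. On large datasets, the log-determinant in this objective and the trace in its gradient are estimated with random probe vectors and preconditioned Krylov methods [1–3].

Wenger et al. [4] observed that the preconditioner can also reduce the variance of these estimates. For a kernel matrix $K$ and preconditioner $P$, they compute $\log\det P$ exactly and estimate only the remainder. They differentiate this splitting to obtain the backward pass. Their gradient bound is conditional on $K^{-1}\partial_\theta K-P^{-1}\partial_\theta P$ being small.

There is reason to doubt this condition. Changing a lengthscale rotates the range of a low-rank approximation toward directions in which $P$ contains only observation noise. If $K$ still has signal in those directions, then $P^{-1}$ amplifies the rotation and $K^{-1}$ does not. So when is the derivative of a preconditioner a good control variate, and what is the best use that can be made of it?

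**Contribution** We answer both questions for partial Cholesky preconditioners.

- We prove that the derivative control variate can increase variance by a power of $n$ for Matérn kernels with greedy pivoting (Theorem 1).
- We introduce a clipped control variate whose variance is bounded in terms of the forward variance, with no assumption on the quality of the preconditioner (Theorem 2).
- We determine the minimax error of the backward pass for every kernel matrix and pivot set, up to absolute constants in error and budget (Theorem 3).
- We show that symmetrization, optimal scalar weights and deflation cannot replace clipping, even in combination (Proposition 2).

## 2 Background

**Hyperparameter Optimization** Let $A=k_\theta(X,X)$ be the kernel matrix of $n$ inputs in $\mathbb R^d$, and let $K=A+\sigma^2I$. A dot denotes the derivative in a scalar hyperparameter $\theta$. Unless stated otherwise, $\theta$ belongs to the kernel, so $\dot K=\dot A$. The term of the likelihood gradient that requires stochastic estimation is

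$$\tau_\star=\partial_\theta\log\det K=\operatorname{tr}(K^{-1}\dot K).$$

**Stochastic Trace Estimation** For independent $z_i\sim\mathcal N(0,I)$, Hutchinson's estimator $\tau_\ell(\Delta)=\ell^{-1}\sum_{i=1}^\ell z_i^\top\Delta z_i$ has mean $\operatorname{tr}\Delta$ and

$$\operatorname{Var}\tau_\ell(\Delta)=\frac{\|\Delta+\Delta^\top\|_F^2}{2\ell}.\tag{1}$$

We treat matrix functions as exact until Section 3.4.

**Preconditioning** A set $S$ of $r$ pivots with $A_{SS}\succ0$ defines

$$LL^\top=A_{XS}A_{SS}^{-1}A_{SX},\qquad R=A-LL^\top\succeq0,\qquad P=LL^\top+\sigma^2I.$$

Greedy pivoting repeatedly selects a largest diagonal entry of the residual. Pivots are held fixed when differentiating. Write the eigenvalues of $B=P^{-1/2}KP^{-1/2}$ as $1+\mu_i$, with $\mu_1\ge\dots\ge\mu_n\ge0$. The forward estimator satisfies

$$\tau^{\rm fwd}=\log\det P+\tau_\ell(\log B),\qquad \operatorname{Var}\tau^{\rm fwd}=\frac2\ell\sum_i\log^2(1+\mu_i).\tag{2}$$

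**Backward Estimators** Define the symmetric matrices

$$M=B^{-1/2}P^{-1/2}\dot KP^{-1/2}B^{-1/2},\qquad N=P^{-1/2}\dot PP^{-1/2}.$$

Then $\operatorname{tr}M=\tau_\star$. For a weight $c\in\mathbb R$, we consider the unbiased estimators $\tau^\bullet(c)=c\operatorname{tr}N+\tau_\ell(\Delta^\bullet)$, where

$$\begin{aligned}\Delta^{\rm iso}&=K^{-1}\dot K-cP^{-1}\dot P,\\ \Delta^{\rm pre}&=P^{1/2}K^{-1}\dot KP^{-1/2}-cN,\\ \Delta^{\rm sym}&=M-cN.\end{aligned}\tag{3}$$

Here $\tau^{\rm iso}(0)$ is the plain estimator and $\tau^{\rm iso}(1)$ is that of Wenger et al. [4]. The family $\tau^{\rm pre}$ uses probes with covariance $P$ [3, 5, 6]. The estimator $\tau^{\rm sym}(0)$ is known as the symmetrized or pathwise estimator [1, 7].

## 3 Variance-Reduced Gradients via Clipping

All proofs are in the supplementary material.

### 3.1 Variance Inflation

We use the following *Matérn setting*. Let $d\ge2$ and $\nu>0$, with $m=\nu+d/2$ an integer. The kernel has spectral density

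$$\varphi(\omega)\propto\rho_1\cdots\rho_d\Big(1+\sum_j\rho_j^2\omega_j^2\Big)^{-m}.\tag{4}$$

We differentiate in $\theta=\log\rho_1$ at $\rho_1=\dots=\rho_d=1$. The inputs lie in $[0,1]^d$, with fill distance $O(n^{-1/d})$ and pairwise distances $\Omega(n^{-1/d})$. Pivots are greedy. Put

$$\alpha=1+2\nu/d,\qquad n_*=n^{1/\alpha}.$$

Constants in $\lesssim$ and $\gtrsim$ depend only on the kernel, $\sigma$ and the two spacing constants.

**Theorem 1** (Variance Inflation). *In the Matérn setting there is a constant $C$ such that, whenever $C\le r\le n_*/C$,*

$$\begin{aligned}
\operatorname{Var}\tau^{\rm iso}(0)&\lesssim\frac n\ell,&\qquad\operatorname{Var}\tau^{\rm iso}(1)&\gtrsim\frac{n^2}{\ell\,r^{2\alpha-1}},\\
\operatorname{Var}\tau^{\rm sym}(0)&\lesssim\frac{n_*}\ell,&\operatorname{Var}\tau^{\rm sym}(1)&\gtrsim\frac{n_*}\ell\Big(\frac{n_*}r\Big)^{\alpha-1}.
\end{aligned}$$

*The last lower bound also holds for $\tau^{\rm pre}(0)$ and $\tau^{\rm pre}(1)$. Both bounds for $\tau^{\rm iso}$ remain valid for Rademacher probes.*

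At fixed rank, the control variate of [4] therefore multiplies the variance by $\Omega(n)$. This does not contradict their conditional bound, but it forces the constant in its hypothesis to grow at least like $\sqrt n$. Even after symmetrization, the control variate does harm throughout the range $C\le r\ll n_*$.

### 3.2 Clipped Control Variate

We measure the sensitivity of the kernel by a number $\gamma>0$ such that

$$\pm\dot A\preceq\gamma A.\tag{5}$$

For standard kernels, $\gamma$ is known in advance.

**Lemma 1** (Sensitivity). *For every dataset, (5) holds with*

- *$\gamma=2$ for the log output scale $\log o$, where $o^2=k(x,x)$;*
- *$\gamma=2\nu+d$ for each log-lengthscale of a Matérn kernel, for any $\nu>0$ and $d\ge1$;*
- *$\gamma=2\log(e+no^2/\eta)$ for each coordinate log-lengthscale of an RBF kernel, after moving a jitter $\eta I$ with $0<\eta<\sigma^2$ from the noise into $A$.*

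*For every pivot set, (5) implies*

$$0\prec P\preceq K,\qquad\pm\dot K\preceq\gamma K,\qquad\pm(\dot K-\dot P)\preceq\gamma(K-P).\tag{6}$$

Moving the jitter leaves $K$ unchanged. For $\theta=\log\sigma$ we have $\dot K=\dot P=2\sigma^2I$, so (6) holds with $\gamma=2$.

By (6), the spectrum of $M$ lies in $[-\gamma,\gamma]$. The spectrum of $N$ need not. Let $\bar N=\operatorname{clip}_\gamma(N)$ be obtained by moving each eigenvalue of $N$ to the nearest point of this interval. Define

$$\tau^{\rm clip}=\operatorname{tr}\bar N+\tau_\ell(M-\bar N),\qquad\mathcal D_j=\sum_{i>j}\min(1,\mu_i)^2.\tag{7}$$

**Theorem 2** (Variance of the Clipped Estimator). *Under (6), $\tau^{\rm clip}$ is unbiased, its variance is at most that of $\tau^{\rm sym}(1)$, and*

$$\boxed{\operatorname{Var}\tau^{\rm clip}\le\frac{32\gamma^2\mathcal D_0}{\ell}\le34\gamma^2\operatorname{Var}\tau^{\rm fwd}.}$$

Each direction that the preconditioner misses costs $O(\gamma^2)$, however badly it is missed. Clipping achieves this without finding those directions, although $N$ generally commutes with neither $M$ nor $B$. Since $\mu_i\le\lambda_i(A)/\sigma^2$, the quantity $\mathcal D_0$ never exceeds its value without preconditioning.

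### 3.3 Optimality

Fix $A$, $\sigma$, $S$ and $\gamma$. A *$q$-query algorithm* knows these and may compute with them without limit. It receives the pivot columns $\dot A_{XS}$, which determine $\dot P$. It may then request $q$ products $\dot Av$, chosen adaptively. It may be randomized and biased.

For the upper bound, we apply deflation as in Hutch++ [8] to $\Delta=M-\bar N$. Draw a standard Gaussian matrix $\Psi$ with $8\ell+1$ columns, let $U$ be an orthonormal basis of $\operatorname{range}(\Delta\Psi)$, and set

$$\tau^{\rm defl}=\operatorname{tr}\bar N+\operatorname{tr}(U^\top\Delta U)+\tau_\ell\big((I-UU^\top)\Delta(I-UU^\top)\big).$$

**Theorem 3** (Minimax Error of the Backward Pass). *The following hold for every $A$, $\sigma$, $S$, $\gamma$ and all $q,\ell\ge1$.*

*(a) For every $q$-query algorithm $\hat\tau$, some symmetric $\dot A$ satisfying (5) gives*

$$\mathbb E(\hat\tau-\tau_\star)^2\ge\frac{\gamma^2\mathcal D_{2q}}{25000\,q}.$$

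*(b) The estimator $\tau^{\rm defl}$ is unbiased and uses at most $17\ell+2$ queries. Whenever (5) holds,*

$$\operatorname{Var}\tau^{\rm defl}\le\frac{64\gamma^2\mathcal D_\ell}{\ell}.$$

Taking $\ell=2q$ matches the two bounds. When $\ell\le\mathcal D_0/4$, we have $\mathcal D_{2\ell}\ge\mathcal D_0/2$, so $\tau^{\rm clip}$ is already optimal up to a constant without deflation. The worst case in (a) is taken over derivative directions only. It makes no claim about algorithms that exploit a formula for one particular kernel.

### 3.4 Algorithm

The forward pass runs Lanczos on $(B,z_i)$ and produces a basis $V_i$ and a tridiagonal matrix $T_i$. The backward pass reuses both.

**Algorithm 1: Clipped Derivative of the Log-Determinant**

1. Set $x_i=\|z_i\|P^{-1/2}V_iT_i^{-1/2}e_1$ for $i=1,\dots,\ell$.
2. Compute the nonzero eigenpairs of $N$ and clip them to obtain $\bar N$.
3. Return $\operatorname{tr}\bar N+\ell^{-1}\sum_i\big(x_i^\top\dot Kx_i-z_i^\top\bar Nz_i\big)$.

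**Proposition 1** (Lanczos Error). *Assume (6), and let $\kappa=1+\mu_1$ and $0<\varepsilon\le1$. After at least $\frac12\sqrt\kappa\log(6\sqrt\kappa/\varepsilon)$ Lanczos steps in exact arithmetic,*

$$|x_i^\top\dot Kx_i-z_i^\top Mz_i|\le\varepsilon\gamma\|z_i\|^2.$$

**Computational Complexity** A thin SVD of $L$ gives $P^{-1/2}$. By (S1), $N$ has an explicit factorization of rank at most $2r$, so step 2 costs $O(nr^2)$. This is the same order as computing $\operatorname{tr}(P^{-1}\dot P)$. Step 1 is shared among hyperparameters and requires storing or regenerating the Lanczos bases. Step 3 takes $\ell$ products with $\dot K$. The noise derivative needs no clipping.

### 3.5 Related Work

The closest work is that of Wenger et al. [4]. Kündig and Sigrist [5] and Gyger et al. [6] refine its control variate by estimating the best scalar weight. Stein et al. [1] analyze the plain and symmetrized estimators, and Lin et al. [7] implement the latter with prior samples. Recent variance analyses of preconditioned log-determinants [9, 10] concern the forward pass. Singh et al. [11] approximate the derivative of Lanczos quadrature and bound the resulting discrepancy. Their estimator lies outside the families (3).

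Derivatives of Nyström approximations appear in [12]. The implication from (5) to (6) is an infinitesimal form of the monotonicity of Schur complements [13]. Our lower bound uses the Gaussian conditioning technique familiar from matrix-vector query complexity [14, 15], applied at all spectral scales at once. The estimates for greedy pivots in Lemma S2 are variants of results in [16, 17]. To our knowledge, the variance inflation, the clipped control variate and the minimax characterization are new.

## 4 Examples

We compare the estimators analytically on two families of problems.

**Clipping removes the inflation and keeps the fast decay.**

**Corollary 1** (Matérn Rate). *In the Matérn setting, for $C\le r\le n/C$,*

$$\operatorname{Var}\tau^{\rm clip}\lesssim\ell^{-1}\min\{n_*,\,n^2r^{1-2\alpha}\}.$$

*Table 1: Variance per probe for Matérn(3/2) with $d=3$ and $C\le r\le\sqrt n/C$.*

| Estimator | Variance |
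|---|---|
| Plain | $O(n)$ |
| Derivative control variate [4] | $\Omega(n^2/r^3)$ |
| The same, with $\mathcal N(0,P)$ probes or symmetrization | $\Omega(n/r)$ |
| Symmetrized, no control variate [1, 7] | $O(\sqrt n)$ |
| Clipped | $O(\sqrt n)$ |

Beyond $r\approx\sqrt n$, the clipped variance decays as $O(n^2/r^3)$. The variance of $\tau^{\rm sym}(0)$ does not depend on $r$.

**Scalar weights and deflation do not suffice.** One might simply switch the control variate off when the preconditioner is poor. This fails when it is accurate on only part of the data.

**Proposition 2** (Separation). *For all integers $a\ge3$ and $b\ge1$, there is a linear-kernel problem with $n=3ab$, $\sigma=\gamma=1$ and greedy pivots such that*

$$\operatorname{Var}\tau^{\rm clip}=\frac{4b}{(a+1)^2\ell},\qquad\operatorname{Var}\tau^\bullet(c)\ge\frac{ab}{48\,\ell}$$

*for all three families (3) and all $c\in\mathbb R$. The lower bound persists after deflating any subspace of dimension at most $b/2$.*

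## 5 Conclusion

Differentiating a preconditioner can turn variance reduction into variance inflation. Clipping its whitened derivative ties the backward variance to the forward variance. With deflation, it makes minimax-optimal use of the pivot columns.

We have not run experiments or optimized constants. Theorem 1 is asymptotic and assumes accurate solves, so it does not dispute the speedups measured in [4], which also benefit from faster Krylov convergence. Extending Theorem 2 to preconditioners that violate $P\preceq K$, such as Vecchia approximations, remains open.

# Supplementary Material

## S1 Mathematical Background

If $\pm D\preceq\gamma Y$ with $Y\succeq0$, then $D=Y^{1/2}WY^{1/2}$ for a symmetric $W$ with $\|W\|_2\le\gamma$. We use this factorization repeatedly.

### S1.1 Derivative of the Preconditioner

Write $L=A\Omega$, where $\Omega\in\mathbb R^{n\times r}$ is supported on the pivot rows and $\Omega^\top A\Omega=I$. The nonzero block of $\Omega\Omega^\top$ is then $A_{SS}^{-1}$. Put

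$$J=I-L\Omega^\top,\qquad G=\Omega^\top\dot A\Omega,\qquad H=J\dot A\Omega.$$

We have $R=JAJ^\top$ and $R\Omega=0$. The product rule applied to $A_{XS}A_{SS}^{-1}A_{SX}$ gives

$$\dot P=LGL^\top+LH^\top+HL^\top,\qquad\dot R=J\dot AJ^\top.\tag{S1}$$

Under (5), since $A^{1/2}\Omega$ has orthonormal columns, it follows that

$$\pm\dot R\preceq\gamma R,\qquad HH^\top\preceq\gamma^2R.\tag{S2}$$

### S1.2 Proof of Lemma 1

Condition (6) follows from (S2). For the output scale, $\dot A=2A$.

Let a stationary kernel have spectral probability density $\varphi$, and put $g=\partial_\theta\log\varphi$. With $\hat v(\omega)=\sum_jv_je^{\mathrm i\omega^\top x_j}$,

$$v^\top Av=o^2\int|\hat v|^2\varphi,\qquad v^\top\dot Av=o^2\int|\hat v|^2g\varphi.$$

For (4), $g=1-2m\rho_j^2\omega_j^2/(1+\sum_i\rho_i^2\omega_i^2)$. Hence $|g|\le2m=2\nu+d$.

For the RBF kernel, $g$ is distributed under $\varphi$ as $1-\xi^2$ with $\xi\sim\mathcal N(0,1)$. The bound $\mathbb P(\xi^2>t)\le e^{-t/2}$ gives $\mathbb E(|g|-\gamma)_+\le2e^{-\gamma/2}$ for $\gamma\ge1$. Since $|\hat v|^2\le n\|v\|^2$, the stated $\gamma$ satisfies

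$$\pm\dot A\preceq\gamma A+2no^2e^{-\gamma/2}I\preceq\gamma(A+\eta I).\qquad\square$$

## S2 Clipping

**Lemma S1** (Singular Values of the Clipped Residual). *Under (6), the singular values $s_i$ of $M-\bar N$ satisfy*

$$\sum_{i>4j}s_i^2\le16\gamma^2\mathcal D_j\qquad\text{for every integer }j\ge0.$$

*Proof.* Clipping is the Frobenius projection onto the convex set of symmetric matrices with spectral norm at most $\gamma$. It is therefore nonexpansive in Frobenius norm. This set contains $M$, so $s_i\le2\gamma$.

Let $E=P^{-1/2}(\dot K-\dot P)P^{-1/2}$. Then $N=B^{1/2}MB^{1/2}-E$ and $\pm E\preceq\gamma(B-I)$. In an eigenbasis of $B$, this gives

$$(N-M)_{uv}=\Big(\sqrt{(1+\mu_u)(1+\mu_v)}-1\Big)M_{uv}-\sqrt{\mu_u\mu_v}\,W_{uv},\qquad\|W\|_2\le\gamma.$$

Both scalar coefficients lie in $[0,(\mu_u+\mu_v)/2]$.

Set $p=\max(j,\#\{i:\mu_i>1\})$. Let $F$ agree with $N-M$ on the block $u,v>p$ and vanish elsewhere. The rows of $M$ have norm at most $\gamma$, so

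$$\sum_{u,v>p}\frac{\mu_u^2+\mu_v^2}2M_{uv}^2\le\gamma^2\sum_{u>p}\mu_u^2=\gamma^2\mathcal D_p.$$

The same holds for $W$. Hence $\|F\|_F\le2\gamma\sqrt{\mathcal D_p}$.

The matrix $N'=N-F$ agrees with $M$ on the block $u,v>p$. Thus $M-N'$ has rank at most $2p$. By Cauchy interlacing, $N'$ has at most $p$ eigenvalues above $\gamma$ and at most $p$ below $-\gamma$. Thus $N'-\operatorname{clip}_\gamma N'$ also has rank at most $2p$. Now write

$$M-\bar N=(M-\operatorname{clip}_\gamma N')+(\operatorname{clip}_\gamma N'-\operatorname{clip}_\gamma N).$$

The first term has rank at most $4p$. The second has Frobenius norm at most $\|F\|_F$. By the Eckart–Young theorem,

$$\sum_{i>4j}s_i^2\le4(p-j)(2\gamma)^2+4\gamma^2\mathcal D_p\le16\gamma^2\mathcal D_j,$$

because $\mathcal D_j=(p-j)+\mathcal D_p$. $\square$

**Proof of Theorem 2.** Unbiasedness follows from $\operatorname{tr}M=\tau_\star$. Nonexpansiveness gives $\|M-\bar N\|_F\le\|M-N\|_F$. Lemma S1 with $j=0$, together with (1), gives the bound $32\gamma^2\mathcal D_0/\ell$. The comparison with (2) follows from $\log(1+\mu)\ge(\log2)\min(1,\mu)$ and $16/(\log2)^2<34$. $\square$

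**Proof of Proposition 1.** We use the standard reduction to shifted linear systems through

$$t^{-1/2}=\frac1\pi\int_0^\infty\frac{ds}{\sqrt s\,(t+s)}.$$

Drop the probe index. After $k'$ steps, $\|z\|V(T+sI)^{-1}e_1$ is the conjugate gradient iterate for $(B+sI)y=z$. Since $I\preceq B\preceq\kappa I$, its Euclidean error is at most $2e^{-2k'/\sqrt\kappa}\|z\|/(1+s)$. Integrating shows that $z'=B^{1/2}P^{1/2}x$ satisfies

$$\|z'-z\|\le2\sqrt\kappa\,e^{-2k'/\sqrt\kappa}\|z\|\le\varepsilon\|z\|/3.$$

The claim follows from $x^\top\dot Kx=z'^\top Mz'$ and $\|M\|_2\le\gamma$. $\square$

## S3 Proof of Theorem 3

### S3.1 Upper Bound

Each product with $\Delta$ takes one query. Conditional on $U$, the estimator is unbiased, with variance at most $2\|(I-UU^\top)\Delta\|_F^2/\ell$. If $8\ell+1\ge n$, it is exact almost surely.

Otherwise, for a Gaussian sketch with $j+p$ columns and $j,p\ge2$, the proof of [18, Theorem 10.5] gives

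$$\mathbb E\|(I-UU^\top)\Delta\|_F^2\le\Big(1+\frac j{p-1}\Big)\sum_{i>j}s_i(\Delta)^2.$$

Take $j=4\ell$ and $p=4\ell+1$, and apply Lemma S1. $\square$

### S3.2 Lower Bound

**Hard directions** Let $Y$ have columns $\sqrt{\mu_i}P^{1/2}u_i$, where the $u_i$ are orthonormal eigenvectors of $B$. Then

$$YY^\top=R,\qquad Y^\top K^{-1}Y=T=\operatorname{diag}(t_i),\qquad t_i=\frac{\mu_i}{1+\mu_i}\ge\tfrac12\min(1,\mu_i).$$

For symmetric $W$, set $\dot A=\gamma YWY^\top$. Its pivot columns vanish because $R\Omega=0$, and $\tau_\star=\gamma\operatorname{tr}(TW)$. It satisfies (5) whenever $\|W\|_2\le1$.

Split the indices into consecutive blocks $I_1,I_2,\dots$ of sizes $m_j=2^jq$. Complete the last block by adding zero columns to $Y$. Draw $W$ block diagonal, with independent blocks

$$W_j=\frac{G_j+q^{-1/2}\xi_jI}{8\sqrt{m_j}}.$$

Here $\xi_j\sim\mathcal N(0,1)$, and $G_j$ is an independent GOE matrix with off-diagonal variance 1 and diagonal variance 2. The bound $\mathbb P(\|G_j\|_2>2\sqrt{m_j}+u)\le2e^{-u^2/4}$ from [19] and the Gaussian tail bound give

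$$\mathbb P(\|W\|_2>1)\le\sum_j\big(2e^{-9m_j/4}+e^{-9m_j/2}\big)<0.1.$$

**Posterior variance** Answer each query $v$ by revealing $W_j(Y^\top v)_{I_j}$ for every $j$. This determines $\dot Av$. At the end, reveal further products until each $W_j$ is known on a subspace of dimension exactly $q$.

Each query is a function of earlier answers and independent randomness. By induction, the posterior of $W$ is therefore the same as if the realized queries had been fixed in advance. In particular, it is Gaussian with independent blocks.

Rotate block $j$ so that its first $q$ columns are the observed ones. The GOE law is unchanged. The observations involve $\xi_j$ only through $q$ diagonal entries, which after rescaling are independent $\mathcal N(\xi_j/\sqrt q,2)$ variables. The posterior variance of $\xi_j$ is thus $2/3$. The unobserved block of $G_j$ remains independent of $\xi_j$.

Let $t_{(j)}=\min_{i\in I_j}t_i$. The unobserved block has dimension at least $m_j/2$. Its contribution to $\operatorname{tr}(TW)$ therefore contains $\xi_j$ with coefficient at least $t_{(j)}\sqrt{m_j}/(16\sqrt q)$. Also $2m_jt_{(j)}^2\ge\sum_{i\in I_{j+1}}t_i^2$. So the posterior variance of $\tau_\star$ is at least

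$$\frac{\gamma^2}{384q}\sum_jm_jt_{(j)}^2\ge\frac{\gamma^2}{768q}\sum_{i>2q}t_i^2\ge\frac{\gamma^2\mathcal D_{2q}}{3072q}=:v_0.$$

**Conclusion** Assume $v_0>0$, since otherwise there is nothing to prove. A Gaussian of variance at least $v_0$ lies within $\sqrt{v_0}/2$ of any given number with probability less than $0.4$. With probability at least $1/2$, we thus have both $\|W\|_2\le1$ and $|\hat\tau-\tau_\star|>\sqrt{v_0}/2$. Some admissible $W$ consequently gives mean squared error at least $v_0/8$. $\square$

## S4 Matérn Kernels

Work in the Matérn setting, and put $\Lambda=nr^{-\alpha}=(n_*/r)^\alpha$. The constant $C$ is chosen last.

The reproducing kernel Hilbert space is $H^m(\mathbb R^d)$, with an equivalent norm $\|\cdot\|_{\mathcal H}$. Write $\|F\|_X^2=\sum_iF(x_i)^2$. Let $I_S$ be the orthogonal projection onto $\mathcal V=\operatorname{span}\{k(\cdot,s):s\in S\}$, which is minimum-norm interpolation at $S$. The functions $f_j=\sum_s\Omega_{sj}k(\cdot,s)$ form an orthonormal basis of $\mathcal V$, and their values on $X$ are the columns of $L$.

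### S4.1 Sampling and Greedy Pivots

We use a standard local sampling inequality (cf. [20, Chapter 11]). Let $Z$ have fill distance $\delta$ in $[0,1]^d$. Let $Q\subset[0,1]^d$ be a closed cube of side $t\ge C_0\delta$, with $C_0=C_0(m,d)$ large. Then

$$\|F\|_{L^\infty(Q)}+t^{1/2}[F]_{C^{1/2}(Q)}\lesssim\max_{Z\cap Q}|F|+t^\nu|F|_{H^m(Q)}.\tag{S3}$$

To see this, rescale to $t=1$. Since $\nu\ge1/2$, the Bramble–Hilbert lemma and Sobolev embedding approximate $F$ in $C^{1/2}$ by a polynomial of degree less than $m$, with error $O(|F|_{H^m})$. Markov's inequality bounds that polynomial by its values on a sufficiently dense set.

Summing (S3) with $Z=X$ over cubes of side $\asymp n^{-1/d}$ gives

$$\|F\|_{L^2([0,1]^d)}^2\lesssim n^{-1}\big(\|F\|_X^2+\|F\|_{\mathcal H}^2\big).\tag{S4}$$

**Lemma S2** (Greedy Pivots). *Every finite $Y\subset[0,1]^d$ satisfies $\lambda_i(k(Y,Y))\lesssim|Y|i^{-\alpha}$. If $C\le r\le n/C$, then*

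$$\operatorname{tr}R\lesssim r\Lambda,\qquad\|R\|_2\lesssim\Lambda,$$

*and the pivots have pairwise distances at least $h$ for some $h\asymp r^{-1/d}$.*

*Proof.* The residual standard deviation after conditioning on a set $Z$ is

$$p_Z(x)=\sup\{F(x):F|_Z=0,\ \|F\|_{\mathcal H}\le1\}.$$

A smooth bump of height one and radius $t\lesssim1$ has norm $O(t^{-\nu})$. Hence

$$p_Z(x)\gtrsim\operatorname{dist}(x,Z)^\nu.\tag{S5}$$

*Eigenvalues.* For large $i$, take a grid $Z$ with $|Z|\asymp i$ and $|Z|\le i/2$. By (S3), $p_Z^2\lesssim i^{1-\alpha}$. Thus $k(Y,Y)$ is a matrix of rank at most $i/2$ plus a positive semidefinite matrix of trace $O(|Y|i^{1-\alpha})$. This gives the eigenvalue bound. For bounded $i$, use the trace of $k(Y,Y)$.

*Residual.* Let $p_1^2\ge p_2^2\ge\cdots$ be the successive pivot values. Then

$$p_r^2\le(\det A_{SS})^{1/r}\lesssim r\,(r!)^{-\alpha/r}\lesssim r^{1-\alpha},$$

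so $\operatorname{tr}R\le np_r^2\lesssim r\Lambda$. By (S5), every data point lies within $O(r^{-1/d})$ of $S$, and hence so does every point of the cube.

Apply (S3) with $Z=S$ on cubes of side $\asymp r^{-1/d}$. Each contains $O(n/r)$ data points. This gives $\|F\|_X^2\lesssim\Lambda\|F\|_{\mathcal H}^2$ whenever $F|_S=0$, which is the bound on $\|R\|_2$.

*Separation.* By a volume argument and $r\le n/C$, some data point has distance $\gtrsim r^{-1/d}$ from $S$. By (S5), $p_j\ge p_{r+1}\gtrsim r^{-\nu/d}$ for $j\le r$.

Let $F$ be the normalized residual kernel at the $j$th pivot $s_j$. It has unit norm, vanishes at earlier pivots, and satisfies $F(s_j)=p_j=\max_X|F|$. Put $t=\min(1,p_j^{1/\nu})\gtrsim r^{-1/d}$. Suppose $i<j$ and $|s_i-s_j|\le t$. Applying (S3) with $Z=X$ on a cube of side $t$ containing both pivots gives

$$p_j=|F(s_j)-F(s_i)|\lesssim(|s_i-s_j|/t)^{1/2}p_j.$$

Hence $|s_i-s_j|\gtrsim t$. $\square$

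**Proof of Corollary 1.** We have $\sigma^2\mu_i\le\lambda_i(R)\le\lambda_i(A)\lesssim ni^{-\alpha}$, so $\mathcal D_0\lesssim n_*$. Also $\mathcal D_0\le\sigma^{-4}\|R\|_2\operatorname{tr}R\lesssim r\Lambda^2$. Apply Theorem 2. $\square$

### S4.2 Rotation of the Low-Rank Space

From now on $C\le r\le n_*/C$, so $\Lambda\ge C^\alpha$ is large.

**Lemma S3.** *We have $\lambda_{\min}(L^\top L)\gtrsim\Lambda$. Moreover, for each $\zeta>0$, taking $C$ large enough ensures*

$$\|\sigma^2K^{-1}A^{1/2}\Omega\|_2\le\zeta.$$

*Proof.* Interpolating with disjoint bumps gives $\|I_SF\|_{\mathcal H}^2\lesssim h^{-2\nu}\sum_sF(s)^2$. For small $\epsilon$, enclose the pivots in disjoint cubes $Q_s\subset[0,1]^d$ of side $\epsilon h$. Sobolev embedding gives

$$F(s)^2\lesssim(\epsilon h)^{-d}\|F\|_{L^2(Q_s)}^2+(\epsilon h)^{2\nu}|F|_{H^m(Q_s)}^2.$$

Summing and using (S4), we obtain

$$\|I_SF\|_{\mathcal H}^2\lesssim\epsilon^{-d}\Lambda^{-1}\big(\|F\|_X^2+\|F\|_{\mathcal H}^2\big)+\epsilon^{2\nu}\|F\|_{\mathcal H}^2.\tag{S6}$$

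For $F\in\mathcal V$, fix a small $\epsilon$ and absorb the $\mathcal H$-norms on the right. This proves the first claim.

For the second, choose $\epsilon$ and then $C$ so that (S6) gives

$$\|I_SF\|_{\mathcal H}^2\le\zeta^2\big(\|F\|_{\mathcal H}^2+\sigma^{-2}\|F\|_X^2\big).$$

For $F=\sum_i(A^{-1/2}v)_ik(\cdot,x_i)$, this reads $\|\Omega^\top A^{1/2}v\|^2\le\zeta^2\sigma^{-2}v^\top Kv$. Thus $\|\sigma K^{-1/2}A^{1/2}\Omega\|_2\le\zeta$. Finally, $\|\sigma K^{-1/2}\|_2\le1$. $\square$

Let $\Pi$ be the orthogonal projector onto $\operatorname{range}(L)^\perp$. By (S2), $\|H\|_F^2\lesssim r\Lambda$. The next lemma shows that this bound is attained outside the range of $L$.

**Lemma S4** (Rotation). $\|\Pi H\|_F^2\gtrsim r\Lambda$.

*Proof.* We construct local test functions that annihilate $\mathcal V$ but detect its derivative.

*Test functions.* Fix a smooth $\psi$, supported in the open ball of radius $1/2$, that equals $x_1^2-x_2^2$ near the origin. Put

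$$\mathcal L=1-\nabla^2,\qquad\psi_s(x)=h^2\psi((x-s)/h),\qquad v_s=\mathcal L^{m+1}\psi_s.$$

By (4), there is a constant $\beta>0$ such that

$$k*v_s=\beta\mathcal L\psi_s,\qquad\dot k*v_s=\beta\big(\mathcal L\psi_s+2m\,\partial_1^2\psi_s\big).$$

The function $\mathcal L\psi_s$ vanishes at every pivot, including $s$, while $\partial_1^2\psi_s(s)=2$. For $s,s'\in S$ we therefore have

$$\int v_s\,k(\cdot,s')=0,\qquad\int v_s\,\dot k(\cdot,s')=4m\beta\,\delta_{ss'}.\tag{S7}$$

The $v_s$ have disjoint supports, and $\|v_s\|_{L^2}^2\lesssim h^{d-4m}\asymp r^{2\alpha-1}$.

Let $S'$ consist of the pivots at distance at least $h$ from the boundary of the cube. By separation, only $O(r^{1-1/d})$ pivots are excluded. Thus $|S'|\ge r/2$.

*Columns as functions.* Put $u_j=\sum_s\Omega_{sj}\dot k(\cdot,s)$. Its Fourier transform is that of $f_j$ multiplied by $g=\partial_\theta\log\varphi$, so $\|u_j\|_{\mathcal H}\le2m$. The values of $u_j-I_Su_j$ on $X$ are $He_j$.

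Choose $w_j\in\mathcal V$ with values $(I-\Pi)He_j$ on $X$, and set $F_j=u_j-I_Su_j-w_j$. Then $F_j|_X=\Pi He_j$. By Lemma S3,

$$\sum_j\|F_j\|_{\mathcal H}^2\lesssim r+\Lambda^{-1}\|H\|_F^2\lesssim r.$$

*Lower bound.* By (S7), $\int F_jv_s=4m\beta\,\Omega_{sj}$. Bessel's inequality and Lemma S2 give

$$\sum_j\|F_j\|_{L^2([0,1]^d)}^2\gtrsim r^{1-2\alpha}\sum_{s\in S'}(A_{SS}^{-1})_{ss}\ge r^{1-2\alpha}\operatorname{tr}(A_{S'S'}^{-1})\gtrsim r^{1-\alpha}.$$

The middle step holds because a principal block of the inverse dominates the inverse of that principal block. Now (S4) yields $r\Lambda\lesssim\|\Pi H\|_F^2+r$. For large $\Lambda$, the last term can be absorbed. $\square$

### S4.3 Proof of Theorem 1

Write $\dot A=A^{1/2}WA^{1/2}$ with $\|W\|_2\le\gamma=2m$, and note that $\|K^{-1}A^{1/2}\|_2\le1/(2\sigma)$.

**Upper bounds** We have $\|K^{-1}\dot A\|_F^2\lesssim\operatorname{tr}A\lesssim n$. In an eigenbasis of $A$, with $a_i=\lambda_i(A)/(\lambda_i(A)+\sigma^2)$,

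$$\|M\|_F^2=\sum_{i,j}a_ia_jW_{ij}^2\le\gamma^2\sum_ia_i^2\lesssim n_*.$$

Both upper bounds follow from (1).

**Preliminary estimates** Put $V=L(L^\top L)^{-1}$. By Lemmas S2 and S3,

$$\|V\|_2\lesssim\Lambda^{-1/2},\qquad\|P^{1/2}V\|_2\lesssim1,$$

$$\|A^{1/2}V\|_F^2=r+\operatorname{tr}(V^\top RV)\lesssim r,\qquad\|\Pi A^{1/2}\|_F^2\le\operatorname{tr}R\lesssim r\Lambda.$$

Consequently,

$$\|\Pi K^{-1}\dot AV\|_F+\|\Pi\dot AK^{-1}V\|_F\lesssim\sqrt r.\tag{S8}$$

By (S1), $\Pi\dot P=\Pi HL^\top$. Also $\Pi P=\sigma^2\Pi$ and $L^\top V=I$. Below, $\Sigma$ denotes $\Delta+\Delta^\top$ for the estimator at hand, and matrix remainders are measured in Frobenius norm.

**Isotropic probes** For $c=1$, (S8) gives

$$\Pi\Sigma V=-\Pi H\big(\sigma^{-2}I+(L^\top L+\sigma^2I)^{-1}\big)+O(\sqrt r).$$

The bracket dominates $\sigma^{-2}I$. By Lemma S4, $\|\Pi\Sigma V\|_F\gtrsim\sqrt{r\Lambda}$. Dividing by $\|V\|_2$ gives $\|\Sigma\|_F^2\gtrsim r\Lambda^2=n^2r^{1-2\alpha}$.

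**Symmetrized probes** We have $\Pi NP^{1/2}V=\sigma^{-1}\Pi H$ and $\|MP^{1/2}V\|_F\lesssim\sqrt r$. Hence $\|M-N\|_F^2\gtrsim r\Lambda=n_*(n_*/r)^{\alpha-1}$.

**Preconditioned probes** Use $PV=L+\sigma^2V$, $K^{-1}L=\Omega-\sigma^2K^{-1}\Omega$ and $\Pi\dot A\Omega=\Pi H$. Together with Lemma S3 and (S8), these give

$$\Pi\dot AK^{-1}PV=\Pi H+O\big(\zeta\sqrt{r\Lambda}+\sqrt r\big).$$

Therefore

$$\Pi\Sigma P^{1/2}V=\sigma^{-1}(1-2c)\Pi H+O\big(\zeta\sqrt{r\Lambda}+\sqrt r\big).$$

For $c\in\{0,1\}$, choose $\zeta$ small and then $C$ large to obtain $\|\Sigma\|_F^2\gtrsim r\Lambda$. In all three cases, (1) gives the claimed variance.

**Rademacher probes** The variance is now $\|\Sigma-D\|_F^2/(2\ell)$, where $D$ is the diagonal part of $\Sigma$. The upper bound carries over.

For $\tau^{\rm iso}(1)$, we have $\Pi\dot P\Pi=0$, and so $\|\Pi\Sigma\Pi\|_F\lesssim\sqrt{r\Lambda}$. Moreover, $\|(I-\Pi)e_i\|=\|VL^\top e_i\|\lesssim\Lambda^{-1/2}$ for every $i$. For large $\Lambda$, this implies $\|D-\Pi D\Pi\|_F\le\|D\|_F/2$. Hence

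$$\|D\|_F\le2\|\Pi D\Pi\|_F\le2\|\Sigma-D\|_F+O(\sqrt{r\Lambda}).$$

Since $\|\Sigma\|_F\gtrsim\Lambda\sqrt r$, it follows that $\|\Sigma-D\|_F\gtrsim\Lambda\sqrt r$. $\square$

## S5 Proof of Proposition 2

First let $b=1$. On $\mathbb R^{a+2}$, take

$$k_\theta(x,y)=e^{-\theta}x_2y_2+e^\theta\sum_{j\ne2}x_jy_j$$

at $\theta=0$. Condition (5) holds with $\gamma=1$.

The data form three groups: $a$ copies of $(e_1+e_2)/\sqrt2$, $a$ copies of $(e_1-e_2)/\sqrt2$, and the points $e_3,\dots,e_{a+2}$. Pivot on one point of the first group and all points of the third. Every pivot value equals the maximum possible value 1, so this is a valid greedy sequence.

Let $u,v$ be the normalized indicator vectors of the first two groups, and put $\Gamma=uv^\top+vu^\top$. Then

$$A=a(uu^\top+vv^\top)\oplus I_a,\qquad LL^\top=a\,uu^\top\oplus I_a,\qquad\dot K=\dot P=a\Gamma\oplus I_a.$$

It follows that

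$$M=\tfrac a{a+1}\Gamma\oplus\tfrac12I_a,\qquad N=\tfrac a{\sqrt{a+1}}\Gamma\oplus\tfrac12I_a,\qquad\bar N=\Gamma\oplus\tfrac12I_a.$$

The symmetric part of each residual in (3) is $\chi\Gamma\oplus\frac{1-c}2I_a$, where

$$\chi^{\rm iso}=\tfrac a{a+1}\Big(1-\tfrac{c(a+2)}2\Big),\qquad\chi^{\rm pre}=\tfrac a{\sqrt{a+1}}\Big(\tfrac{a+2}{2(a+1)}-c\Big),\qquad\chi^{\rm sym}=\tfrac a{\sqrt{a+1}}\Big(\tfrac1{\sqrt{a+1}}-c\Big).$$

For $c>3/4$ and $a\ge3$, all three have modulus at least $a/(8\sqrt{a+1})$.

Now take $b$ copies in mutually orthogonal input coordinates. The clipped variance follows from (1).

For the other estimators, the symmetric residual has $ab$ eigenvalues of modulus at least $1/8$ if $c\le3/4$. Otherwise it has $2b$ eigenvalues of modulus at least $a/(8\sqrt{a+1})$. Deflating at most $b/2$ directions changes it by a matrix of rank at most $b$. In either case, the Eckart–Young theorem leaves a squared Frobenius norm of at least $(a-1)b/64\ge ab/96$. By (1), the variance is at least $ab/(48\ell)$. $\square$
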